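# KJAW: Guaranteed Predictive Inference under Covariate Shift with Inexact Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study leave-one-out predictive intervals under a covariate shift whose likelihood ratio is known only approximately. The weighted jackknife+ (JAW) has coverage $1-2\alpha$ with the exact ratio. We show that its worst-case coverage falls linearly in the error of the ratio. We propose **KJAW**, a **K**ernel version of **JAW** that uses the same $n$ model fits. With exact weights it keeps the $1-2\alpha$ guarantee. With weights whose error has size $\delta$ in the norm of the kernel, its coverage is at least $1-\alpha-\alpha\sqrt{1+\delta^2}$, so the loss is quadratic. This holds at every sample size and for every symmetric algorithm, and it is asymptotically exact for small errors. For an exponential tilt estimated from the training covariates and $m$ unlabeled test covariates, the bound on the loss improves from $O(n^{-1/2}+m^{-1/2})$ to $O(n^{-1}+m^{-1})$.

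## 1 Introduction

**Predictive inference under covariate shift** A predictor is often deployed on inputs distributed differently from its training inputs. JAW [Prinster et al., 2022] corrects the jackknife+ [Barber et al., 2021] for this mismatch with likelihood-ratio weights. Its main theorem gives coverage $1-2\alpha$ with no holdout set and no stability assumption.

**Coverage with inexact weights** That theorem requires the true likelihood ratio, which in practice is estimated. The standard extension subtracts the total variation error of the weights from the guarantee [Lei and Candès, 2021]. For JAW, a loss of this order really occurs. The guarantee limits the total weight of the points that are missed, but those points may all lie where the weights are too small.

**Removing the first-order loss** We let the weight of a training point depend on the test point through a positive semidefinite kernel. The counting argument behind the jackknife+ then also controls where the missed points lie. They can exhaust the error budget $2\alpha$ only if they are evenly spread in every direction that the kernel detects. Weight errors in these directions therefore have no first-order effect on the guarantee.

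**Our contributions are the following**:

1. We prove a finite-sample coverage theorem that contains the JAW theorem as its rank-one case and is second order in the weight error. A randomized version has coverage $1-\alpha$ with the same loss.
2. We square the plug-in error rate for exponential tilts and for sufficiently smooth nonparametric ratios, without sample splitting.
3. We show that JAW loses at first order, that our bound is attained, and that the symmetry and positive semidefiniteness of the kernel are necessary.

## 2 Preliminaries and Related Work

### 2.1 Covariate shift

Let $n\ge2$, $N=n+1$ and $\alpha\in(0,1/2)$. The points $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ are independent, with

$$Z_1,\dots,Z_n\sim P_X\times P_{Y|X},\qquad Z_N\sim\tilde P_X\times P_{Y|X},\qquad \tilde P_X\ll P_X. \tag{1}$$

Write $w=\mathrm d\tilde P_X/\mathrm dP_X$. The *oracle weights* are $q_i=w(X_i)/\sum_{j\le N}w(X_j)$. The fitting algorithm $\mathcal A$ is measurable and symmetric in its input points, and otherwise arbitrary.

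### 2.2 Weighted conformal prediction with estimated weights

Tibshirani et al. [2019] introduced the weights $q_i$ for split and full conformal prediction. Lei and Candès [2021] bound the cost of estimating them by a total variation distance, and Pournaderi [2026] gives a first-order asymptotic analysis of the split method.

Doubly robust methods [Qiu et al., 2023; Yang et al., 2024] reduce the bias to a product of two errors. They split the sample and also estimate the conditional law of the score. Gibbs et al. [2025] obtain coverage over a whole linear class of shifts, and approximate coverage over kernel classes. Their calibration uses one score function shared by all points, which leave-one-out fitting does not supply.

### 2.3 Localized conformal prediction

Weights that depend on the test point go back to Guan [2023], who shows that they can destroy marginal coverage unless the level is recalibrated. Hore and Barber [2025] restore coverage by randomizing the center of the kernel, and prove robustness to smooth shifts. We borrow the idea of test-dependent weights from these works.

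### 2.4 Jackknife+ and JAW

Let $\hat\mu_{-j}$ be the model fitted to the training data without $Z_j$, and let $R_j=|Y_j-\hat\mu_{-j}(X_j)|$. Given a probability vector $\pi\in\mathbb R^N$, a test mass $\pi_*$ and a level $a>0$, define

$$\begin{aligned}
U_a&=\inf\Big\{t:\ \pi_*+\sum_{j\le n}\pi_j\mathbb 1\{\hat\mu_{-j}(X_N)+R_j>t\}\le a\Big\},\\
L_a&=\sup\Big\{t:\ \pi_*+\sum_{j\le n}\pi_j\mathbb 1\{\hat\mu_{-j}(X_N)-R_j<t\}\le a\Big\},
\end{aligned}\tag{2}$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. JAW with weights $p$ is the interval $\hat C^{\rm JAW}_a=[L_a,U_a]$ for $\pi=p$ and $\pi_*=p_N$. Theorem 1 of Prinster et al. [2022] states that

$$\mathbb P\{Y_N\in\hat C^{\rm JAW}_\alpha\}\ge1-2\alpha\qquad\text{when }p=q. \tag{3}$$

The constant 2 is sharp even without shift [Barber et al., 2021]. Prinster et al. [2023] extend (3) to feedback covariate shift with known weights. For exchangeable data, Gasparin [2026] shows that the jackknife+ statistic is a p\*-value in the sense of Wang [2024], so that a suitable random level gives coverage $1-\alpha$. We know of no earlier leave-one-out guarantee for arbitrary algorithms that is second order in the weight error.

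## 3 Proposed method

### 3.1 KJAW: JAW with kernel weights

A *scheme* is a measurable map from $(X_1,\dots,X_N)$ to a probability vector $p$ and an $N\times N$ matrix $K$ such that:

- $K$ is symmetric, positive semidefinite and entrywise nonnegative, and $Kp=\mathbf 1$.
- Permuting the covariates permutes the entries of $p$, and the rows and columns of $K$, in the same way.

The vector $p$ is the user's estimate of $q$. A scheme may also use outside data independent of $Z_1,\dots,Z_N$, such as unlabeled test covariates. The KJAW interval is $\hat C^{\rm KJAW}_a=[L_a,U_a]$ from (2), with

$$\pi_j=K_{Nj}\,p_j,\qquad \pi_*=\pi_N/2. \tag{4}$$

Halving the test mass is the classical mid-p correction. We use two kernels, both of which satisfy the conditions by direct calculation.

**Linear kernel** Let $\phi:\mathbb R^d\to\mathbb R^D$ satisfy $\|\phi(x)-\phi(x')\|\le1$ for all $x,x'$, and let $\rho\in(0,1]$. With $\bar\phi=\sum_ip_i\phi(X_i)$, put

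$$K_{ij}=1+\rho\,\langle\phi(X_i)-\bar\phi,\ \phi(X_j)-\bar\phi\rangle. \tag{5}$$

Computing $\pi$ takes $O(nD)$ operations. Since $K_{ij}\le1+\rho$, we always have $\hat C^{\rm KJAW}_\alpha\subseteq\hat C^{\rm JAW}_{\alpha/(1+\rho)}$.

**Local kernel** Let $\psi_1,\dots,\psi_J\ge0$ be functions that sum to one, and suppose all $p_i>0$. With $m_l=\sum_ip_i\psi_l(X_i)$, put

$$K_{ij}=\sum_{l:\,m_l>0}\psi_l(X_i)\psi_l(X_j)/m_l. \tag{6}$$

For uniform $p$, the resulting $\pi$ averages the weights of Hore and Barber [2025] over their random center.

### 3.2 KJAW predictive interval coverage

Let $\mathcal H=\{Kc:\sum_ic_i=0\}$. For $h=Kc\in\mathcal H$, define

$$\|h\|_K^2=c^\top Kc,\qquad r(h)=\frac12\sum_{i\le N}\big|q_i-p_i(1+h_i)\big|.$$

The norm does not depend on the choice of $c$. The vector $h$ approximates the relative weight error $q_i/p_i-1$, and $r(h)$ measures what it leaves unexplained. Set

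$$\Gamma=\inf_{h\in\mathcal H}\Big\{\frac\alpha2\|h\|_K^2+r(h)\Big\}.$$

**Theorem 1.** *Assume (1). The following hold for every symmetric algorithm and every scheme.*

*(a) The KJAW interval satisfies*

$$\mathbb P\{Y_N\in\hat C^{\rm KJAW}_\alpha\}\ \ge\ 1-\mathbb E\inf_{h\in\mathcal H}\Big\{\alpha+\alpha\sqrt{1+\|h\|_K^2}+r(h)\Big\}\ \ge\ 1-2\alpha-\mathbb E\,\Gamma. \tag{7}$$

*(b) If the level $A$ is drawn independently from the exponential distribution with mean $\alpha$, then*

$$\mathbb P\{Y_N\in\hat C^{\rm KJAW}_A\}\ \ge\ 1-\alpha-\mathbb E\,\Gamma.$$

**Remarks:** The proof is in Appendix A.

1. *The JAW theorem is a special case.* If $p=q$, then $\Gamma=0$ for every kernel. For $K=\mathbf 1\mathbf 1^\top$ we have $\hat C^{\rm KJAW}_\alpha\subseteq\hat C^{\rm JAW}_\alpha$, so (3) follows. When $\alpha<p_N\le2\alpha$, the first interval is bounded and the second is the whole line.
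2. *The bound is never worse than total variation.* Taking $h=0$ gives $\Gamma\le d_{\rm TV}(p,q)$.
3. *The loss is second order.* If $q_i=p_i(1+h_i)$ with $h\in\mathcal H$ and $\|h\|_K\le\delta$, the miscoverage is at most $\alpha+\alpha\sqrt{1+\delta^2}\le2\alpha+\alpha\delta^2/2$. The method uses neither $w$ nor $\delta$, so one interval has this guarantee for all shifts.

**Proof sketch:** We use the leave-two-out comparisons of Barber et al. [2021] and their weighted form in Prinster et al. [2022]. Steps 2 and 3 contain the new argument.

1. *Setup*: Each point $i\le N$ receives a statistic $P_i$, the kernel weight of the points whose residual is at least its own. A miss at level $a$ implies $P_N\le a$. We call the points with $P_i\le a$ strange.
2. *Locating the strange points*: Double counting confines the indicator of the strange set to a kernel ball of radius $a$ around the constant $a$.
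3. *Changing the weights*: By Cauchy–Schwarz, the weights $p_i(1+h_i)$ give every element of this ball a mass of at most $a+a\sqrt{1+\|h\|_K^2}$.
4. *Weighted exchangeability*: The probability that the test point is strange equals the expected $q$-mass of the strange set.

### 3.3 Estimated likelihood ratios

We first treat exponential tilting, the shift used in the JAW experiments. The proofs for this subsection are in Appendix B.

**Corollary 2.** *Let $w\propto\exp\langle\theta,\phi\rangle$ and $p_i\propto\exp\langle\hat\theta,\phi(X_i)\rangle$, where $\hat\theta$ is symmetric in $X_1,\dots,X_N$ and may use outside data. If $\mathbb E\|\hat\theta-\theta\|^2\le\delta^2$, then with kernel (5),*

$$\mathbb P\{Y_N\in\hat C^{\rm KJAW}_\alpha\}\ge1-2\alpha-\Big(\frac{\alpha}{2\rho}+\frac18\Big)\delta^2. \tag{8}$$

*Suppose further that $\|\theta\|\le B$ and $\mathrm{Cov}_{P_X}(\phi)\succeq\lambda I$ with $\lambda>0$. Let $\tilde\phi$ be the mean of $\phi$ over $m$ independent outside draws from $\tilde P_X$. Let $\hat\theta$ be the least-norm minimizer of*

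$$F(\vartheta)=\log\sum_{i\le N}e^{\langle\vartheta,\phi(X_i)\rangle}-\langle\vartheta,\tilde\phi\rangle\qquad\text{over }\|\vartheta\|\le B.$$

*Then one can take $\delta^2=C(B,\lambda)(1/n+1/m)$.*

This estimator is a constrained form of entropy balancing [Hainmueller, 2012]. The total variation bound would give a loss of order $\delta$ in (8).

If $\delta^2<16\alpha$ is known, running KJAW at the level

$$\alpha'=\frac{2\alpha-\delta^2/8}{2+\delta^2/(2\rho)}=\alpha-O(\delta^2)$$

restores the full $1-2\alpha$ guarantee with estimated weights.

**Corollary 3.** *Let the covariates lie in $[0,1]^d$, and let $p_i\propto\hat w(X_i)$, where $\hat w$ is fitted symmetrically in $X_1,\dots,X_N$ and may use outside data. Suppose $w,\hat w>0$ and that $\log(w/\hat w)$ has $\beta$-Hölder norm at most $H$. In (6), use tensor-product B-splines of degree $\lceil\beta\rceil$ on a uniform mesh of width $b$. Then*

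$$\mathbb P\{Y_N\in\hat C^{\rm KJAW}_\alpha\}\ge1-2\alpha-C(\beta,d)\Big(\mathbb E\|\log(w/\hat w)\|_\infty^2+Hb^\beta\Big).$$

Suppose the root mean square of the sup-norm error has the usual rate $(\log n/n)^{\beta/(2\beta+d)}$. Taking $b\asymp n^{-2/(2\beta+d)}$ bounds the loss by a constant times the square of that rate. For $\beta>d/2$, the number $nb^d$ of training points per cell still tends to infinity.

## 4 Comparison with JAW

### 4.1 Setting

We compare worst cases at a fixed weight error as $n\to\infty$. Let $P_X$ be atomless. Let $\hat w$ be a fixed, bounded, positive function such that $\nu=\hat wP_X$ is a probability measure, and take $p_i\propto\hat w(X_i)$. Thus $\nu$ is the test distribution that the user assumes.

Let $k$ be measurable, with $0<\kappa\le k(x,x')\le1/\kappa$ and $\int k(x,x')\,\nu(\mathrm dx')=1$ for all $x$. Write $kg(x)=\int k(x,x')g(x')\,\nu(\mathrm dx')$, and let $\langle\cdot,\cdot\rangle_\nu$ be the inner product of $L^2(\nu)$.

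Consider any interval (2) at level $\alpha$ whose weights depend only on the covariates, with $0\le\pi_*\le\pi_N$. We say it has *limit kernel* $k$ if

$$\sum_{j\le N}|\pi_j-p_jk(X_N,X_j)|\to0\quad\text{in probability}.$$

JAW has limit kernel $1$. Let $M_n$ be the supremum of the interval's miscoverage over all $P_{Y|X}$ and all symmetric algorithms.

### 4.2 Result analysis

**Worst-case coverage** The next theorem is proved in Appendix C.

**Theorem 4.** *In the setting of Section 4.1:*

*(a) JAW loses at first order under every misspecification:*

$$\liminf_nM_n\ge2\alpha+\min(2\alpha,1-2\alpha)\,d_{\rm TV}(\tilde P_X,\nu).$$

*(b) The first inequality in (7) is asymptotically exact for small errors. Let $k$ be symmetric and positive semidefinite, and let the scheme satisfy $\max_{i,j}|K_{ij}-k(X_i,X_j)|\to0$ in probability. If $\alpha\le3/7$ and $w/\hat w=kg$ with $\sup|g-1|\le\kappa/3$, then for KJAW,*

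$$\lim_nM_n=\alpha+\alpha\sqrt{\langle g,kg\rangle_\nu}.$$

*(c) The conditions on the kernel are necessary. If $\hat w=w$ and an interval with limit kernel $k$ has $\liminf_nM_n\le2\alpha$, then $k$ is symmetric $\nu\otimes\nu$-almost everywhere and positive semidefinite on $L^2(\nu)$.*

For example, take kernel (5) with $\rho<1$, and suppose $\Sigma=\mathrm{Cov}_\nu(\phi)$ is nonsingular. Let $w/\hat w=1+\langle\vartheta,\phi-\mathbb E_\nu\phi\rangle$ with $\vartheta$ small. Part (b) applies with $g=1+\langle\Sigma^{-1}\vartheta,\phi-\mathbb E_\nu\phi\rangle/\rho$. The limiting worst-case miscoverage of KJAW is then exactly $\alpha+\alpha\sqrt{1+\|\vartheta\|^2/\rho}$. That of JAW is at least $2\alpha+c\|\vartheta\|$, for a constant $c>0$ independent of $\vartheta$.

**Coverage versus width** For stable algorithms, the kernel costs essentially no width on average over levels. Let $R_i^*$ be the absolute residual at $Z_i$ of the model fitted to the other $n$ points among $Z_1,\dots,Z_N$.

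**Proposition 5.** *Assume (1), $p=q$ and $R_i^*\le\bar R$ for all $i$. Suppose that adding one point to a sample of size $n-1$ changes every prediction by at most $\epsilon$. Let $\ell_a$ denote the width at level $a$, truncated at $2\bar R$. Then every scheme satisfies*

$$\frac1\alpha\int_0^\alpha\mathbb E\,\ell_a^{\rm KJAW}\,\mathrm da\ \le\ \frac1\alpha\int_0^\alpha\mathbb E\,\ell_a^{\rm JAW}\,\mathrm da+8\epsilon+\frac{2\bar R}{\alpha}\,\mathbb E\,\pi_N.$$

The proof is in Appendix D. For kernel (5) we have $\pi_N\le2q_N$, so the last term vanishes as $n\to\infty$.

## 5 Conclusion and Future Work

The JAW theorem is the rank-one case of a guarantee for positive semidefinite reweightings of the jackknife+. Kernels of higher rank keep the constant $2\alpha$ and turn the linear cost of weight error into a quadratic one.

The gain applies only to the part of the error that the kernel can represent, and the remainder $r(h)$ still enters linearly. A weight estimator that uses the training covariates must include the test covariate symmetrically. It is therefore refitted for each test point, although the regression models are not. Width comparisons at a single level and an empirical evaluation remain to be done.

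## Appendix A: Proof of Theorem 1

Condition on any outside data. The infima over $\mathcal H$ are measurable, because $c$ may be restricted to a countable dense set.

**Step 1: Setup.** For distinct $i,j\le N$, let $R_{ij}$ be the absolute residual at $Z_i$ of the model fitted to all $N$ points except $Z_i$ and $Z_j$. Put $I_{ij}=\mathbb 1\{R_{ji}\ge R_{ij}\}$ and $I_{ii}=1/2$. Then $I_{ij}+I_{ji}\ge1$ for all $i,j$. Define

$$P_i=\sum_{j\le N}K_{ij}p_jI_{ij}.$$

For $j\le n$ we have $R_{jN}=R_j$ and $R_{Nj}=|Y_N-\hat\mu_{-j}(X_N)|$. Hence $I_{Nj}=1$ implies

$$\hat\mu_{-j}(X_N)-R_j\le Y_N\le\hat\mu_{-j}(X_N)+R_j.$$

If $Y_N>U_a$, some $t<Y_N$ satisfies the inequality defining $U_a$. Every $j\le n$ with $I_{Nj}=1$ is counted in that inequality, so $P_N\le a$. The case $Y_N<L_a$ is symmetric. Thus

$$Y_N\notin\hat C^{\rm KJAW}_a\ \Longrightarrow\ P_N\le a. \tag{9}$$

**Step 2: Locating the strange points.** For $a\ge0$, put

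$$u^a_i=\mathbb 1\{P_i\le a\},\qquad v^a_i=p_i(u^a_i-a),\qquad d_a=\sqrt{(v^a)^\top Kv^a}.$$

We claim that

$$d_a^2+2\sum_ip_i(a-P_i)_+\ \le\ a^2. \tag{10}$$

Without the term $d_a^2$, this is a weighted form of the p\*-value inequality.

Let $S=\{i:P_i\le a\}$ and $s=\sum_{i\in S}p_i$. Since $K$ is nonnegative and symmetric,

$$2\sum_{i\in S}p_iP_i\ \ge\ \sum_{i,j\in S}p_ip_jK_{ij}(I_{ij}+I_{ji})\ \ge\ \sum_{i,j\in S}p_ip_jK_{ij}.$$

Expanding $d_a^2$ and using $Kp=\mathbf 1$ gives

$$d_a^2=\sum_{i,j\in S}p_ip_jK_{ij}-2as+a^2\ \le\ a^2-2\sum_{i\in S}p_i(a-P_i).$$

This is (10).

**Step 3: Changing the weights.** Fix $h=Kc\in\mathcal H$. Then $\sum_ip_ih_i=\sum_ic_i=0$, so the vectors $(q_i)$ and $(p_i(1+h_i))$ both sum to one. Therefore

$$\sum_iq_iu_i\le\sum_ip_i(1+h_i)u_i+r(h)\qquad\text{for all }u\in[0,1]^N. \tag{11}$$

For part (a), note that $\mathbf 1+h=K(p+c)$ and $(p+c)^\top K(p+c)=1+\|h\|_K^2$. By (10), $d_\alpha\le\alpha$. Cauchy–Schwarz for the form $K$ gives

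$$\sum_ip_i(1+h_i)u_i^\alpha=\alpha+(p+c)^\top Kv^\alpha\le\alpha+\alpha\sqrt{1+\|h\|_K^2}.$$

Together with (11), this yields

$$\sum_iq_i\mathbb 1\{P_i\le\alpha\}\le\inf_{h\in\mathcal H}\Big\{\alpha+\alpha\sqrt{1+\|h\|_K^2}+r(h)\Big\}\le2\alpha+\Gamma. \tag{12}$$

For part (b), let $\mathbb E_A$ average over $A$ alone. We have $\mathbb E_AA^2=2\alpha^2$ and, for $t\ge0$,

$$e^{-t/\alpha}=\mathbb E_A\mathbb 1\{t\le A\}=\alpha^{-1}\mathbb E_A(A-t)_+.$$

Also $\sum_ip_ih_iu_i^a=c^\top Kv^a\le\|h\|_Kd_a$. By (10),

$$\begin{aligned}
\sum_ip_i(1+h_i)e^{-P_i/\alpha}
&=\mathbb E_A\Big[\frac1\alpha\sum_ip_i(A-P_i)_++\sum_ip_ih_iu_i^A\Big]\\
&\le\mathbb E_A\Big[\frac{A^2-d_A^2}{2\alpha}+\|h\|_Kd_A\Big]\ \le\ \alpha+\frac\alpha2\|h\|_K^2.
\end{aligned}$$

The last step maximizes the quadratic in $d_A$. By (11),

$$\sum_iq_ie^{-P_i/\alpha}\le\alpha+\Gamma. \tag{13}$$

**Step 4: Weighted exchangeability.** Let $G_1,\dots,G_N$ be nonnegative functions of the data that are permuted along with the data points. Then [Tibshirani et al., 2019]

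$$\mathbb E\,G_N=\mathbb E\sum_iq_iG_i. \tag{14}$$

To verify this, let $\mathbb E_0$ denote expectation when all $N$ points follow the training law. Put $W=\sum_iw(X_i)$ and $\bar G=\sum_iq_iG_i$, with $\bar G=0$ if $W=0$. Since $\bar G$ is symmetric in the data,

$$\mathbb E\,G_N=\mathbb E_0[w(X_N)G_N]=\tfrac1N\mathbb E_0[W\bar G]=\mathbb E_0[w(X_N)\bar G]=\mathbb E\,\bar G.$$

The $P_i$ are permuted along with the data, by the symmetry of $\mathcal A$ and the definition of a scheme. Part (a) follows from (9), (12) and (14) with $G_i=\mathbb 1\{P_i\le\alpha\}$. Part (b) follows from (9), (13) and (14) with $G_i=e^{-P_i/\alpha}$. ∎

## Appendix B: Proofs of Corollaries 2 and 3

**Lemma 6.** *Suppose $K=\Phi\Phi^\top$ and $q_i\propto p_i\exp(t_i+e_i)$, where $t=\Phi\gamma$ and $|e_i|\le\eta$. Then*

$$\Gamma\le\frac\alpha2\|\gamma\|^2+\frac18\Big(\max_it_i-\min_it_i\Big)^2+\frac\eta2.$$

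*Proof.* Write the projection of $\gamma$ onto the row space of $\Phi$ as $\Phi^\top c$. Then $t=Kc$ and $c^\top Kc\le\|\gamma\|^2$. Let $\bar t=p^\top t=\sum_ic_i$. The vector $h=t-\bar t\mathbf 1=K(c-\bar tp)$ lies in $\mathcal H$, and

$$\|h\|_K^2=c^\top Kc-\bar t^{\,2}\le\|\gamma\|^2.$$

Put $z=\log\sum_ip_ie^{h_i}$ and $q_i'=p_ie^{h_i-z}$. Jensen's inequality and Hoeffding's lemma give $0\le z\le(\max t-\min t)^2/8$. Since $q'_i\ge p_i(1+h_i-z)$,

$$\frac12\sum_i|q_i'-p_i(1+h_i)|=\sum_i\big(p_i(1+h_i)-q_i'\big)_+\le z.$$

Finally, $q_i\propto q_i'\exp(e_i)$, so Hoeffding's lemma gives

$$\mathrm{KL}(q'\|q)=\log\sum_iq'_i\exp(e_i)-\sum_iq'_ie_i\le\eta^2/2.$$

By Pinsker's inequality, $d_{\rm TV}(q,q')\le\eta/2$. Hence $r(h)\le z+\eta/2$. ∎

**Proof of Corollary 2.** Let $\Phi$ have rows $(1,\sqrt\rho\,(\phi(X_i)-\bar\phi))$, and take $\gamma=(0,(\theta-\hat\theta)/\sqrt\rho)$ and $\eta=0$. Then $\max t-\min t\le\|\theta-\hat\theta\|$. Lemma 6 and Theorem 1 give (8).

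For the second claim, let $\hat\Sigma$ be the empirical covariance of $\phi(X_1),\dots,\phi(X_n)$. Centered features have norm at most one, so $\mathbb E\|\hat\Sigma-\mathrm{Cov}_{P_X}(\phi)\|_F^2\le4/n$. Thus $\hat\Sigma\succeq(\lambda/2)I$ outside an event of probability at most $16/(\lambda^2n)$. On that exceptional event we use $\|\hat\theta-\theta\|\le2B$.

On the ball of radius $B$, the Hessian of $F$ is the covariance of the $\phi(X_i)$ under weights that are each at least $e^{-B}/N$. It therefore dominates $e^{-B}(n/N)\hat\Sigma$. Outside the exceptional event, $F$ is thus strongly convex with constant $e^{-B}\lambda/4$. The optimality condition $\langle\nabla F(\hat\theta),\theta-\hat\theta\rangle\ge0$ then gives

$$\|\hat\theta-\theta\|\le4e^B\lambda^{-1}\|\nabla F(\theta)\|.$$

With $\phi^*=\mathbb E_{\tilde P_X}\phi$,

$$\nabla F(\theta)=\frac{\sum_iw(X_i)(\phi(X_i)-\phi^*)}{\sum_iw(X_i)}-(\tilde\phi-\phi^*).$$

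Here $e^{-B}\le w\le e^B$. The summands in the numerator are independent with norm at most $e^B$, and the first $n$ have mean zero. The term $\tilde\phi-\phi^*$ is centered and independent of them. Hence $\mathbb E\|\nabla F(\theta)\|^2\le e^{4B}/N+1/m$, and

$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{16e^{2B}}{\lambda^2}\Big(\frac{e^{4B}}n+\frac1m\Big)+\frac{64B^2}{\lambda^2n}.\qquad∎$$

**Proof of Corollary 3.** We use the standard bounds for local spline quasi-interpolants [Schumaker, 2007, Chapter 12]. There is $C=C(\beta,d)$ such that every $f$ on $[0,1]^d$ with $\beta$-Hölder norm at most $H$ has coefficients $c_l$ with

$$\max_l|c_l|\le C\|f\|_\infty,\qquad\Big\|f-\sum_lc_l\psi_l\Big\|_\infty\le CHb^\beta.$$

Apply this to $f=\log(w/\hat w)$. For $m_l>0$, put $\Phi_{il}=\psi_l(X_i)/\sqrt{m_l}$ and $\gamma_l=\sqrt{m_l}\,c_l$. Splines with $m_l=0$ vanish at every $X_i$, so $t_i=\sum_lc_l\psi_l(X_i)$.

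Since $\sum_lm_l=1$ and $\sum_l\psi_l=1$, both $\|\gamma\|$ and $\max_i|t_i|$ are at most $C\|f\|_\infty$. Lemma 6 with $\eta=CHb^\beta$ and Theorem 1 complete the proof. ∎

## Appendix C: Proof of Theorem 4

### C.1 Constructing unfavorable algorithms

Call a function $\tau$ *realizable* if, for some measurable $\chi:\mathbb R^d\times[0,1]\to\{0,1,2\}$,

$$\tau(x,x')=\int_0^1\Big(\mathbb 1\{\chi(x',t)>\chi(x,t)\}+\tfrac12\mathbb 1\{\chi(x',t)=\chi(x,t)\}\Big)\mathrm dt.$$

Splitting the range of $t$ shows that the realizable functions form a convex set. Write $\operatorname{osc}y=\sup y-\inf y$. We need two examples.

- If $\operatorname{osc}y\le1/2$, then $\frac12+y(x)-y(x')$ is realizable. Take $\chi(x,t)=\mathbb 1\{t>2(y(x)-\inf y)\}$.
- For disjoint sets $E_1,E_2$, let $\zeta=\mathbb 1_{E_1\times E_2}-\mathbb 1_{E_2\times E_1}$. Then $\frac12+\frac12\zeta$ is realizable. On $E_1$, $E_2$ and their complement, let $\chi$ take the values $(0,1,2)$ for $t<1/2$ and $(1,2,0)$ otherwise.

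For measurable $u:\mathbb R^d\to[0,1]$, define the *load*

$$\mathcal L(x)=\int k(x,x')\,\tau(x,x')\,u(x')\,\nu(\mathrm dx').$$

It is linear in $u$.

**Lemma 7.** *If $\tau$ is realizable and $\sup_x\mathcal L(x)<\alpha$, then every interval with limit kernel $k$ has $\liminf_nM_n\ge\int u\,\mathrm d\tilde P_X$.*

*Proof.* As in the counterexamples of Bian and Barber [2023], a modular sum makes the algorithm unstable. Choose $\epsilon\in(0,1)$ with $\sup\mathcal L+\epsilon/\kappa<\alpha$. Since $\nu$ is atomless, there is a measurable $\iota:\mathbb R^d\to[0,1]$ that is uniformly distributed under $\nu$. Let

$$Y=10\,\xi+\epsilon V,\qquad \xi\mid X\sim\mathrm{Bernoulli}(u(X)),$$

where $V$ is uniform on $[0,1)$ and independent of $(X,\xi)$.

Given a data set, the algorithm reads each $V$ from its label and computes their sum $T$ modulo one. It sets $t=2T\bmod1$, and it sets $\sigma=1$ if $T<1/2$ and $\sigma=-1$ otherwise. It returns

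$$\hat\mu(x)=-\big(2\chi(x,t)+1+\sigma\iota(x)\big)\le0.$$

This algorithm is symmetric. Let $T_j,t_j,\sigma_j$ be the values for the fit $\hat\mu_{-j}$.

The $T_j$ are uniform and independent of all the pairs $(X_i,\xi_i)$. They are also pairwise independent: given the other $V$'s, $T_j$ and $T_l$ are translates modulo one of $V_l$ and $V_j$. For each $j$, $t_j$ is uniform and $\sigma_j$ is an independent fair sign.

Suppose $\xi_N=1$. Labels are nonnegative, so the event $\hat\mu_{-j}(X_N)+R_j\ge Y_N$ is the same as $Y_j-\hat\mu_{-j}(X_j)\ge Y_N-\hat\mu_{-j}(X_N)$. It is impossible if $\xi_j=0$ or if $\chi(X_j,t_j)<\chi(X_N,t_j)$. Its indicator is therefore at most

$$D_j=\xi_j\Big[\mathbb 1\{\chi(X_j,t_j)>\chi(X_N,t_j)\}+\mathbb 1\big\{\chi(X_j,t_j)=\chi(X_N,t_j),\ \sigma_j(\iota(X_j)-\iota(X_N))\ge-\epsilon\big\}\Big].$$

Given $X_N$, the variables $\hat w(X_j)k(X_N,X_j)D_j$ are bounded, identically distributed and pairwise independent. The sign condition has probability $1/2$ unless $|\iota(X_j)-\iota(X_N)|\le\epsilon$, and this exceptional set has $\nu$-measure at most $2\epsilon$. Their mean is thus at most $\mathcal L(X_N)+\epsilon/\kappa$.

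We also have $n^{-1}\sum_{j\le N}\hat w(X_j)\to1$ and $\pi_N\to0$ in probability. Chebyshev's inequality and the definition of a limit kernel now give

$$\mathbb P\Big\{\pi_*+\sum_{j\le n}\pi_jD_j\le\alpha\Big\}\to1.$$

On this event, if $\xi_N=1$, every number slightly below $Y_N$ satisfies the inequality defining $U_\alpha$. Then $Y_N>U_\alpha$. Finally, $\mathbb P\{\xi_N=1\}=\int u\,\mathrm d\tilde P_X$. ∎

### C.2 Equalizing the load

We use Doeblin's classical argument. Suppose a Markov kernel $\mathsf M$ satisfies $\mathsf M(x,\cdot)\ge\gamma\nu$ for all $x$, with $\gamma>0$. Then it contracts oscillations by the factor $1-\gamma$ and has a unique invariant law $\varpi$. For bounded $f$ with $\int f\,\mathrm d\varpi=0$, the series $y=\sum_{j\ge0}\mathsf M^jf$ converges uniformly, and

$$y-\mathsf My=f,\qquad\operatorname{osc}y\le\gamma^{-1}\operatorname{osc}f. \tag{15}$$

**Lemma 8.** *Let $k$ be symmetric almost everywhere, and let $u>0$ satisfy $\Lambda:=\sup u/\inf u\le1+\kappa/2$. Then some realizable $\tau$ has the constant load*

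$$\mathcal L_0=\frac{\langle u,ku\rangle_\nu}{2\langle u,1\rangle_\nu}.$$

*Proof.* The Markov kernel $\mathsf My=k(uy)/ku$ satisfies Doeblin's condition with $\gamma=\kappa/\Lambda$. By the symmetry of $k$, its invariant law is proportional to $u\cdot ku\cdot\nu$. The function $f=\mathcal L_0/ku-1/2$ has mean zero under this law.

Both $ku$ and $2\mathcal L_0$ lie between $\inf u$ and $\sup u$, so $\operatorname{osc}f\le(\Lambda-1)/2$. Since $\kappa\le1$, the solution of (15) satisfies

$$\operatorname{osc}y\le\frac{\Lambda(\Lambda-1)}{2\kappa}\le\frac38.$$

Hence $\tau=\frac12+y(x)-y(x')$ is realizable. Its load is $ku\cdot(\frac12+y-\mathsf My)=\mathcal L_0$. ∎

### C.3 Proofs of the three parts

**Part (a).** Let $E=\{w>\hat w\}$ and

$$u=2\alpha+\min(2\alpha,1-2\alpha)\big(\mathbb 1_E-\nu(E)\big),$$

which takes values in $[0,1]$. With $k=1$ and $\tau=1/2$, the load equals $\alpha$. Apply Lemma 7 to $(1-\eta)u$ and let $\eta\downarrow0$. The claim follows because $\tilde P_X(E)-\nu(E)=d_{\rm TV}(\tilde P_X,\nu)$.

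**Part (b).** By symmetry, $\int g\,\mathrm d\nu=\int kg\,\mathrm d\nu=1$. Define $s>0$ by

$$s^2=\langle g,kg\rangle_\nu=1+\langle g-1,k(g-1)\rangle_\nu\ge1.$$

For the lower bound, take $u=\alpha(1+g/s)$. Then $0<u\le7\alpha/3\le1$ and

$$\frac{\sup u}{\inf u}\le\frac{2+\kappa/3}{2-\kappa/3}\le1+\frac\kappa2.$$

Expanding the identity $\langle u-\alpha,k(u-\alpha)\rangle_\nu=\alpha^2$ gives $\langle u,ku\rangle_\nu=2\alpha\langle u,1\rangle_\nu$. Lemma 8 therefore supplies the constant load $\alpha$. Applying Lemma 7 to $(1-\eta)u$ and letting $\eta\downarrow0$,

$$\liminf_nM_n\ge\langle u,kg\rangle_\nu=\alpha+\alpha s.$$

For the upper bound, use (7) with $c_j=p_j(g(X_j)-\bar g)$, where $\bar g=\sum_jp_jg(X_j)$. Then

$$1+h_i=\sum_jK_{ij}p_jg(X_j)+1-\bar g,\qquad\frac{q_i}{p_i}=\frac{kg(X_i)}{\sum_jp_j\,kg(X_j)}.$$

The functions $\hat w$, $k$ and $g$ are bounded, and $p_N\to0$. By the law of large numbers, $\bar g$ and $\sum_jp_j\,kg(X_j)$ tend to one in probability. Chebyshev's inequality conditional on $X_i$, together with the convergence of $K$, gives

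$$\sum_ip_i\,|1+h_i-kg(X_i)|\to0\quad\text{in probability}.$$

Consequently $r(h)\to0$ and $\|h\|_K^2=\sum_ic_ih_i\to s^2-1$ in probability.

The infimum in (7) is at most $2\alpha+1$ and depends only on the covariates. Bounded convergence shows that its expectation has upper limit at most $\alpha+\alpha s$. This expectation bounds $M_n$, so both converge to $\alpha+\alpha s$.

**Part (c).** Here $\nu=\tilde P_X$. We show that $\liminf_nM_n>2\alpha$ if either condition fails.

*Suppose $k$ is symmetric almost everywhere but not positive semidefinite.* By truncation, some bounded $g$ has $\langle g,kg\rangle_\nu<0$. Centering $g$ can only decrease this form, so assume $\int g\,\mathrm d\nu=0$.

For small $\eta>0$, Lemma 8 applies to $u=2\alpha+\eta g$ and gives the constant load

$$\alpha+\frac{\eta^2\langle g,kg\rangle_\nu}{4\alpha}<\alpha.$$

Multiply $u$ by a constant slightly larger than one, keeping the load below $\alpha$ and $u\le1$. Lemma 7 gives $\liminf_nM_n>2\alpha$.

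*Suppose $k$ is not symmetric almost everywhere.* Let $\varpi$ be the invariant law of the Markov kernel $k(x,x')\nu(\mathrm dx')$. We choose a bounded $v$, and a function $\zeta$ as in Section C.1, such that

$$\int v\,\mathrm d\nu>0\quad\text{and}\quad\bar f:=\int f\,\mathrm d\varpi<0,$$

where

$$f(x)=\tfrac12kv(x)+2\alpha\int k(x,x')\zeta(x,x')\,\nu(\mathrm dx').$$

There are two cases.

- If $\varpi\ne\nu$, take $\zeta=0$ and any bounded $v$ with $\int v\,\mathrm d\nu>0>\int v\,\mathrm d\varpi$.
- If $\varpi=\nu$, note that $k(x,x')-k(x',x)$ has nonzero integral over some rectangle. Its integral over any square $E\times E$ vanishes. Splitting the rectangle along the intersection of its sides, and swapping sides if needed, gives disjoint $E_1,E_2$ with $\iint k\zeta\,\mathrm d\nu\,\mathrm d\nu<0$. Take $v$ to be a small positive constant.

By (15), there is a bounded $y$ with $2\alpha(y-ky)=\bar f-f$. Set

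$$u=2\alpha+\eta v,\qquad\tau(x,x')=\tfrac12+\eta\big(\zeta(x,x')+y(x)-y(x')\big).$$

For small $\eta>0$, the function $u$ takes values in $[0,1]$, and $\tau$ is a convex combination of the two examples in Section C.1. Uniformly in $x$, the load is

$$\alpha+\eta\big(f+2\alpha(y-ky)\big)+O(\eta^2)=\alpha+\eta\bar f+O(\eta^2).$$

Its supremum is below $\alpha$ for small $\eta$. Lemma 7 gives $\liminf_nM_n\ge2\alpha+\eta\int v\,\mathrm d\nu>2\alpha$. ∎

## Appendix D: Proof of Proposition 5

For a probability vector $\omega$, let $F[\omega]=\sum_{j\le N}\omega_j\delta_{R_j^*}$. Let $F^+[\omega]$ be the same law with its $N$th atom moved to $\bar R$. Write $Q_a(F)=\inf\{t:F((t,\infty))\le a\}$.

Let $\hat\mu$ be the fit to all $n$ training points. By stability, $\hat\mu_{-j}(X_N)\pm R_j$ is within $2\epsilon$ of $\hat\mu(X_N)\pm R_j^*$. It follows from (2) that

$$\ell_a^{\rm KJAW}\le2Q_a(F^+[\pi])+4\epsilon,\qquad\ell_a^{\rm JAW}\ge2Q_a(F^+[p])-4\epsilon. \tag{16}$$

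When $Q_a(F^+[\pi])=\bar R$, the first inequality holds because of the truncation.

For a law $F$ on $[0,\bar R]$, the formula of Rockafellar and Uryasev [2002] states that

$$\Psi(F):=\int_0^\alpha Q_a(F)\,\mathrm da=\min_{0\le t\le\bar R}\Big\{\alpha t+\int(z-t)_+\,F(\mathrm dz)\Big\}.$$

Thus $\Psi$ is concave in $F$, and

$$\Psi(F[\omega])\le\Psi(F^+[\omega])\le\Psi(F[\omega])+\bar R\,\omega_N.$$

Put $\pi^{(i)}_j=K_{ij}p_j$. Then $\pi^{(N)}=\pi$ and $\sum_ip_i\pi^{(i)}=p$. By (14), the assumption $p=q$, and concavity,

$$\mathbb E\,\Psi(F[\pi])=\mathbb E\sum_ip_i\Psi(F[\pi^{(i)}])\le\mathbb E\,\Psi(F[p]).$$

Therefore $\mathbb E\,\Psi(F^+[\pi])\le\mathbb E\,\Psi(F^+[p])+\bar R\,\mathbb E\,\pi_N$. Integrating (16) over $a\in(0,\alpha)$, taking expectations and dividing by $\alpha$ proves the proposition. ∎
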